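\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}^{n}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Med}{\mathrm{Med}}

\begin{document}

\title{\bf The number of directions needed to compute\\ projection depth exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{12cm}
\small \textbf{Abstract}.
For the pair (Med, MAD), the projection depth with respect to $n$ points of $\R^p$ is determined by finitely many directions that depend on the data alone. \cite{LZW} proved this with a bound of order $n^{2p}$. We show that the true exponent is $p$. In every fixed dimension $p\ge2$, the worst-case number of directions is $\Theta(n^p)$ for odd $n$ and $n^{p+o(1)}$ for even $n$. For bivariate data it is $\Theta(n^2)$ for all $n$. The lower bound already holds for a single contour: at any prescribed depth below $1/2$, a projection depth contour can have $\Omega(n^p)$ facets.
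\end{minipage}
\end{center}

\section{Introduction}

A depth function ranks the points of $\R^p$ by their centrality in a data cloud, and so yields multivariate analogues of medians and quantiles. The classical example is the halfspace depth of \cite{Tuk}. Projection depth \citep{Liu92, ZS, Zuo03} is built instead on the outlyingness of \cite{Sta} and \cite{Don}, and its estimators combine affine equivariance with a high breakdown point.
\medskip

Its definition involves a supremum over the whole unit sphere. For the median (Med) and the median absolute deviation (MAD), \cite{ZL} reduced this supremum to a finite maximum when $p=2$. Theorem 1 of \cite{LZW} states that in every dimension one finite set of directions serves all points $x$ at once. That set comes from cutting the sphere into fragments on which the projections and their absolute deviations keep their order, and the bound given for its size is $O\big({n\choose p}^2\big)$. \cite{LZ14, LZ15} developed this approach into algorithms and software for higher dimensions. \cite{Liu17} noted that the number of directions bounds the number of facets of each contour, and that the contours met in practice have far fewer facets. To our knowledge, the worst-case order of neither quantity has been determined.
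\medskip

In this paper we identify the smallest set of directions, which is unique up to signs, and bound its size from both sides. For odd $n\ge80p^2$, the worst-case size lies between
$$
\Big(\frac{n}{40p^2}\Big)^p \qquad\text{and}\qquad \frac{3^p}{p+1}{n\choose p}.
$$
The lower bound also holds for even $n$, and it holds for the number of facets of one contour. For even $n$ we prove the upper bounds $O(n^2)$ when $p=2$ and $n^pe^{O(\sqrt{\log n})}$ when $p\ge3$. Thus the exponent is settled in all cases, while a subpolynomial factor remains open for even $n$ and $p\ge3$.
\medskip

Several ideas are borrowed. Our count for odd $n$ adapts the observation, familiar for halfspace depth regions, that a pencil of hyperplanes contributes at most two facets; see \cite{LMM}. For even $n$ we need an auxiliary estimate for two overlaid lower envelopes on a convex surface. It is in the spirit of \cite{KW}, and its proof combines the divide-and-conquer scheme of \cite{PS} with a use of the hard Lefschetz theorem that goes back to \cite{Kal}; see also \cite{Adi}.
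\medskip

Section \ref{Def} fixes the notation. Section \ref{Idea} describes the smallest set of directions and states the main theorem. Section \ref{Comp} treats the median and the contours, and Section \ref{Ex} constructs the extremal samples. The proofs are in the Appendix.

\section{Definition}\label{Def}

Let $p\ge2$ and let $\X=\{X_1,\dots,X_n\}$ be a sample in $\R^p$. The median of numbers $Z_{(1)}\le\dots\le Z_{(n)}$ is $\big(Z_{(\lceil n/2\rceil)}+Z_{(\lfloor n/2\rfloor+1)}\big)/2$. For $u\in\R^p$, write
$$
m(u)=\Med_i\,(u^\top X_i),\qquad s(u)=\Med_i\,|u^\top X_i-m(u)| .
$$
Our only assumption on the sample is
\begin{equation}\label{A}
s(u)>0\quad\text{for all } u\ne0 .
\end{equation}
It holds if $n\ge2p$ and $\X$ is in general position, that is, no hyperplane contains more than $p$ observations. The outlyingness and the projection depth of $x$ are
$$
O(x,\X)=\sup_{\|u\|=1}|Q(u,x)|,\qquad PD(x,\X)=\frac1{1+O(x,\X)},
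$$
where $Q(u,x)=(u^\top x-m(u))/s(u)$. The projection median $PM(\X)$ maximizes the depth. For $0<\alpha<1$ and $\beta=1/\alpha-1$, the points of depth at least $\alpha$ form the region
\begin{equation}\label{PR}
PR(\alpha,\X)=\{x:\ u^\top x\le W(u)\text{ for all }u\},\qquad W(u)=m(u)+\beta s(u).
\end{equation}
Its boundary is the contour $PC(\alpha,\X)$.
\medskip

Call a finite set $\U$ of unit vectors \emph{sufficient} if
$$
O(x,\X)=\max_{u\in\U}|Q(u,x)|\quad\text{for every }x\in\R^p .
$$
Let $M(\X)$ be the least size of a sufficient set, and let $M(n,p)$ be the supremum of $M(\X)$ over all samples satisfying \eqref{A}. Since $Q$ is odd in $u$, omitting the absolute value, as \cite{LZW} do, changes these numbers by a factor of at most two.

\section{The main idea}\label{Idea}

Instead of subdividing the sphere, we work in the $(p+1)$-dimensional space of affine functions $f(x)=u^\top x-b$. Consider the functions that standardize the sample, and their convex hull:
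$$
K=\{f:\ \Med_i\,f(X_i)=0,\ \ \Med_i\,|f(X_i)|\le1\},\qquad P=\mathrm{conv}\,K .
$$
For each $x$ the value $f(x)$ is linear in $f$. Hence only the extreme points of $P$ matter when $f(x)$ is maximized over $K$, and it turns out that all of them do.
\bigskip

\textbf{Proposition 1.} Under \eqref{A}, $P$ is a centrally symmetric polytope, $O(x,\X)=\max_{f\in P}f(x)$, and each vertex of $P$ equals $Q(u,\cdot)$ for a unique unit vector $u$. A finite set of unit vectors is sufficient if and only if it contains $u$ or $-u$ for each of these $u$. In particular, $P$ has exactly $2M(\X)$ vertices.
\bigskip

For odd $n$, the set $K$ is a union of faces of the arrangement of the $3n$ hyperplanes $f(X_i)=-1,0,1$. This arrangement may have order $n^{p+1}$ vertices. However, they lie on $O(n^p)$ lines, and a line contains at most two vertices of $P$.

For even $n$, Med and MAD each average two values, and a vertex of $P$ need not lie on any of these hyperplanes. It is instead fixed by ties among the values $f(X_i)$ nearest to $0$ and among those nearest to $\pm1$. We count such ties on a convex surface passing through the vertices. Together with the example of Section \ref{Ex}, this gives our main result.
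\bigskip

\textbf{Theorem 1.} Let $p\ge2$ and $n\ge2p$.
\begin{itemize}
\item[(a)] If $n$ is odd, then $M(n,p)\le\frac{3^p}{p+1}{n\choose p}$.
\item[(b)] If $n$ is even, then $M(n,2)\le Cn^2$ for an absolute constant $C$.
\item[(c)] If $n$ is even, then $M(n,p)\le n^p\exp(C_p\sqrt{\log n})$, where $C_p$ depends only on $p$.
\item[(d)] If $n\ge80p^2$, then $M(n,p)\ge\big(n/(40p^2)\big)^p$.
\end{itemize}

\textbf{Remark 1.} The upper bounds allow ties and other degeneracies in the data. The lower bound holds on an open set of samples, so assuming general position does not improve the order.
\medskip

\textbf{Remark 2.} We do not know whether the factor $\exp(C_p\sqrt{\log n})$ in (c) can be replaced by a constant when $p\ge3$.

\section{Exact computation of $PM(\X)$ and $PC(\alpha,\X)$}\label{Comp}

For odd $n$, the lines of Section \ref{Idea} also give a procedure for finding the directions. On each line defined by $p$ independent equations $f(X_i)\in\{-1,0,1\}$, sort the crossings with the remaining hyperplanes. Sweep through them, updating the numbers of values $f(X_i)$ in $(-\infty,0]$, $[0,\infty)$ and $[-1,1]$. Keep the first and the last point at which all three numbers exceed $n/2$.

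The points kept belong to $K$ and include every vertex of $P$. For fixed $p$ there are $O(n^p)$ of them, found in $O(n^{p+1}\log n)$ arithmetic operations. Each depth value then costs $O(n^p)$ operations. So does the linear program of \cite{LZW} for $PM(\X)$, because a linear program in a fixed number of variables can be solved in time linear in the number of constraints \citep{Meg}.
\medskip

For any $n$ and any sufficient set $\U$, the inequalities of \eqref{PR} with $\pm u\in\U$ already define the region. A contour therefore has at most $2M(\X)$ facets. Since $\U$ serves all depths simultaneously, one might expect a smaller order for a single contour. The next theorem rules this out.
\bigskip

\textbf{Theorem 2.} Let $p\ge2$, $n\ge80p^2$ and $0<\alpha<1/2$. There is a nonempty open set of samples satisfying \eqref{A} for which $PR(\alpha,\X)$ is a $p$-dimensional polytope with at least $\big(n/(40p^2)\big)^p$ pairwise non-parallel facets.
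\bigskip

\textbf{Remark 3.} Any method that lists the facets of such a contour needs $\Omega(n^p)$ steps. In particular, a bivariate contour can have quadratically many edges. By contrast, a halfspace depth region has only $O(n^{p-1})$ facets \citep{LMM}. We make no claim of sharpness for contours with $\alpha\ge1/2$.

\section{A worst-case example}\label{Ex}

Let $p,n,\alpha$ be as in Theorem 2, so that $\beta>1$. Put
$$
r=\Big\lfloor\frac n{20p^2}\Big\rfloor\ge4,\quad N=2pr,\quad q=N-p,\quad \gamma_\pm=\frac{\beta\pm1}2,\quad \theta=\frac1{2\gamma_+}+\frac1{2\gamma_-}.
$$
For a small parameter $0<\rho\le N^{-2}$, and for $0\le b\le r$ and $1\le i,j\le N$, put
$$
\tau_b=1-2^{-b},\qquad \lambda_b=\frac{2^{-b}N}\theta,\qquad A_i=\frac{i+\rho i^2}{\gamma_+},\qquad B_j=\frac{N+j}{\gamma_-}.
$$
Note that $A_i<B_j$ for all $i,j$. For $t\in\R^{p-1}$ let $u_t=(t_1,\dots,t_{p-1},1)^\top$. A point $X$ is determined by the affine function $t\mapsto u_t^\top X$, and we specify the observations in this way. Throughout, $1\le\ell\le p-1$.

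\begin{center}
\begin{tabular}{lllc}
\toprule
Type & Projection $u_t^\top X$ & Range & Copies of each\\
\midrule
upper & $1+\rho^2A_i$ & $1\le i\le N$ & 2\\
lower & $-1-\rho^2B_j$ & $1\le j\le N$ & 2\\
switch & $1+t_\ell-\tau_b$ & all $\ell$, $0\le b\le r$ & 2\\
rising & $\rho(t_1-\tau_b)/\lambda_b$ & $0\le b\le r$ & 2\\
falling & $\rho(\tau_{b-1}+\tau_b-2t_1)$ & $1\le b\le r$ & 2\\
wall & $t_\ell$ and $-t_\ell$ & all $\ell$ & $2N$\\
\bottomrule
\end{tabular}
\end{center}

The doubled points of the first five rows are called \emph{sites}. The table contains $8p^2r+2(p-1)(r+1)+4r+2$ observations. Add \emph{fillers}, each with projection $1/2$ or $-1/2$, until there are
$$
n_0=\lfloor n/2\rfloor+1+2q
$$
observations. These form the \emph{core}. From $n\ge20p^2r$ we get $n_0\le n$, and also that there are more than $2(p-1)(r+1)$ fillers.

The other $n-n_0$ observations are \emph{remote} points $Rv_1,Rv_2,\dots$, with $R$ large. Any $p$ of the vectors $v_k$ are linearly independent. Half of them, up to rounding, lie within $\ell_1$-distance $1/4$ of the last coordinate vector $e_p$ and count as positive. The rest lie equally close to $-e_p$ and count as negative. Counting the switches as positive, we choose the signs of the fillers so that, among switches, fillers and remote points, the numbers of positive and negative observations differ by at most one.
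\medskip

The roles of these points are as follows. As $t$ runs through a grid of about $r^{p-1}$ points, switches leave the interval Med $\pm$ MAD, and upper or lower sites must replace them. Near each grid point a rising site carries the median quickly through order $N$ positions at which the interval ends exactly at an upper and a lower site. Each such position produces a facet. The walls prevent other directions from cutting these facets off.

\section*{Appendix: Proofs of main results}

\textbf{Proof of Proposition 1.} We have
$$
K=\{x\mapsto u^\top x-m(u):\ s(u)\le1\}=\{\lambda Q(u,\cdot):\ \|u\|=1,\ 0\le\lambda\le1\}.
$$
As in \cite{LZW}, fixing the order of the projections and of their absolute deviations covers $\R^p$ by finitely many polyhedral cones on which $m$ and $s$ are linear. By \eqref{A}, $K$ is therefore a finite union of polytopes. Since $K=-K$, the display gives the first three assertions and the ``if'' part.

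Conversely, let $f$ be a vertex. The linear functionals maximized over $P$ only at $f$ form a nonempty open set. One of them therefore has the form $(u,b)\mapsto c(u^\top x-b)$ with $c\ne0$. By symmetry, $|f'(x)|<|f(x)|$ for all $f'\in P\setminus\{\pm f\}$. So a sufficient set must contain the direction of $f$ or of $-f$. \hfill$\Box$
\bigskip

\textbf{Proof of Theorem 1(a).} For odd $n$, we have $f\in K$ if and only if each of $(-\infty,0]$, $[0,\infty)$ and $[-1,1]$ contains more than $n/2$ of the values $f(X_i)$. Let $f$ be a vertex of $P$, and consider the equations $f(X_i)=c$, $c\in\{-1,0,1\}$, that it satisfies. If their rank were at most $p$, they would persist on a segment centered at $f$. A short enough such segment would lie in $K$, which is impossible.

Thus $f$ satisfies $p+1$ independent equations, necessarily with distinct indices $i$. Omitting one at a time gives $p+1$ distinct lines through $f$. There are at most $3^p{n\choose p}$ lines of this kind, each containing at most two vertices. Hence $(p+1)\cdot2M(\X)\le2\cdot3^p{n\choose p}$. \hfill$\Box$
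\bigskip

\textbf{Proof of Theorem 1(b).} Let $n=2h$, and let $Z_1(u)\le\dots\le Z_n(u)$ be the ordered projections. Call $u$ critical if it is orthogonal to a nonzero difference of two observations. At most $n(n-1)$ vertices of $P$ have a critical direction.

For $1\le j\le h$ and $k\in\{j,j+1\}$, put
$$
S_{jk}(u,b)=\tfrac12\max\{b-Z_j,\,Z_{j+h}-b\}+\tfrac12\max\{b-Z_k,\,Z_{k+h-1}-b\}.
$$
The two maxima are at least the $(h+1)$th and the $h$th smallest of the numbers $|Z_i-b|$, respectively. Both are equalities for a suitable pair $(j,k)$. Hence $s(u)=\min_{j,k}S_{jk}(u,m(u))$.

Let $f=(u,b)$ be a vertex with $u$ not critical, and choose $(j,k)$ with $S_{jk}(u,b)=s(u)=1$. Near $u$, the functions $Z_i$ and $m$ are linear. If neither maximum had a tie, then $S_{jk}(u',m(u'))$ would be linear near $u$ and would equal $1$ on a segment centered at $u$. This would give a segment of $K$ centered at $f$. Therefore
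$$
2b=Z_j+Z_{j+h}\qquad\text{or}\qquad 2b=Z_k+Z_{k+h-1}.
$$
This homogeneous equation and the equation $S_{jk}=1$, with an active branch chosen in each maximum, define a line through $f$. At most eight lines arise from each quadruple of observations holding the ranks $j,k,k+h-1,j+h$.

Let $u$ go once around the circle, with coincident observations ranked by index. A rank changes its holder only when that holder exchanges order with another observation, and each pair does so at most twice. So there are at most $2n(n-1)$ changes over all ranks. Each rank is used by a bounded number of pairs $(j,k)$. Hence there are $O(n^2)$ quadruples and $O(n^2)$ lines, each with at most two vertices. \hfill$\Box$
\bigskip

Part (c) needs two lemmas. The first is a crude form of the inequality observed by \cite{Kal}.
\medskip

\textbf{Lemma 1.} Let $\Sigma$ be the boundary complex of a simplicial $e$-polytope, and let $\Delta$ be a subcomplex. The number of faces of $\Delta$ is at most $C_e$ times the number of its faces with at most $\lfloor e/2\rfloor$ vertices, the empty face included.
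\medskip

\textbf{Proof.} The face ring $\R[\Sigma]$ is the polynomial ring on the vertices, modulo the monomials whose support is not a face. The hard Lefschetz theorem \citep{Stan, McM} provides linear forms $\theta_1,\dots,\theta_e,\omega$ such that, in $A=\R[\Sigma]/(\theta_1,\dots,\theta_e)$, multiplication by $\omega^{e-2k}$ is a bijection $A_k\to A_{e-k}$ for $0\le k\le e/2$.

For $e/2<k\le e$ it follows that $A_k=\omega A_{k-1}$, that is,
$$
\R[\Sigma]_k=\omega\,\R[\Sigma]_{k-1}+\sum_i\theta_i\,\R[\Sigma]_{k-1}.
$$
This identity passes to the quotient $\R[\Delta]$. Thus $H_k=\dim\R[\Delta]_k$ satisfies $H_k\le(e+1)H_{k-1}$ for these $k$. Now $\Delta$ has at most $H_k$ faces with $k$ vertices, while $H_{\lfloor e/2\rfloor}$ is at most $2^e$ times the number of faces with at most $\lfloor e/2\rfloor$ vertices. \hfill$\Box$
\bigskip

Let $G$ be a finite indexed family of affine functions on $\R^{d+1}$, with two disjoint subfamilies $G_1,G_2$ called colours. Some members may be uncoloured. Call $G$ \emph{generic} if, for all disjoint $T\subset G$ and $\Lambda\subset G_1\cup G_2$, the equations
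$$
g(y)=0\quad(g\in T),\qquad g(y)=z_c\quad(g\in\Lambda\cap G_c,\ c=1,2)
$$
in $(y,z_1,z_2)$ are either inconsistent or linearly independent. An arbitrarily small change of the constant terms makes any family generic. Genericity is preserved by deleting members, by erasing colours, and by restricting $G\setminus T$ to a nonempty flat $H_T=\{y: g(y)=0\text{ for all }g\in T\}$.

Let $I(y)=\{g\in G: g(y)>0\}$. Let $\Lambda(y)$ consist, for $c=1,2$, of the members of $I(y)\cap G_c$ whose value at $y$ is smallest. For generic $G$ we have $|\Lambda(y)|\le d+3$. A \emph{pattern} on a set $S$ is a pair $(I(y),\Lambda)$ with $y\in S$ and $\Lambda\subset\Lambda(y)$. For $I\subset G$ we also use the polyhedron
$$
\Pi_I=\{(y,z_1,z_2):\ z_c\le g(y)\text{ for all }g\in I\cap G_c,\ c=1,2\}.
$$

\textbf{Lemma 2.} Let $E_d(n)$ be the largest number of patterns of a generic family with at most $n$ members on the boundary $S$ of a strictly convex body in $\R^{d+1}$. Then $E_d(n)\le n^d\exp(C_d\sqrt{\log n})$ for $d\ge1$ and $n\ge2$.
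\medskip

\textbf{Proof.} We use induction on $d$. Constants $C$ depend only on $d$.

Let $d=1$. Each member of $G$, and each difference of two members of one colour, has at most two zeros on the curve $S$. Fix a colour and list, along $S$, the points where $\Lambda(y)$ has at least two members of that colour. Label each point with one of them, different from the preceding label. A closed arc from a point labelled $g$ to a point labelled $g'\neq g$ contains a zero of $g$, $g'$ or $g-g'$. So no alternating subsequence $g,g',g,g',\dots$ has length $14$.

A sequence on $n$ symbols with no equal neighbours and no alternation of a fixed length has $O(n\log^*n)$ terms \citep{Sze}. Between consecutive listed points of either colour and zeros of members of $G$, both $I(y)$ and $\Lambda(y)$ are constant. Hence $E_1(n)=O(n\log n)$.

Now let $d\ge2$.
\medskip

\emph{Step 1: reduction to $|\Lambda|\le d$.} For fixed $I$, the sets $\Lambda$ for which $(I,\Lambda)$ is a pattern form a simplicial complex. For each of them, the corresponding inequalities of $\Pi_I$ are tight at a common point. Intersect $\Pi_I$ with a large generic simplex containing these finitely many points in its interior. By genericity the result is a simple $(d+3)$-polytope, on which distinct tight inequalities define distinct facets. Our complex is thus a subcomplex of the boundary of the dual simplicial polytope. Since $\lfloor(d+3)/2\rfloor\le d$, Lemma 1 shows that we lose only a factor $C$ by counting the patterns with $|\Lambda|\le d$.
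\medskip

\emph{Step 2: a recurrence.} Split $G$ into $r$ groups of at most $\lceil n/r\rceil$ members. Each such $\Lambda$ lies in a union $G'$ of at most $d$ groups, and there are at most $r^d$ unions. Fix $G'$, and let $\Lambda'(y)$ denote $\Lambda(y)$ computed after erasing the colours outside $G'$. Fix also a linear function $\phi$ that is nonconstant on every flat of positive dimension defined by equations $g=g'$.

For a pattern $(I,\Lambda)$ with $\Lambda\subset G'$, let $Y$ be the set of $y\in S$ such that
$$
g(y)\ge0\ \ (g\in I),\qquad g(y)\le0\ \ (g\notin I),
$$
$$
g(y)\le g'(y)\quad(g\in\Lambda\cap G_c,\ g'\in I\cap G'\cap G_c,\ c=1,2).
$$
This set is compact and nonempty. Let $y^*$ minimize $\phi$ on $Y$, and let $T$ be the set of members of $G$ vanishing at $y^*$. Then
$$
|T|\le d+1,\qquad I\setminus T=I(y^*),\qquad \Lambda\setminus T\subset\Lambda'(y^*).
$$
In particular, each point $y^*$ arises from at most $C$ patterns. There are three cases.
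\begin{itemize}
\item If $|T|\ge d$, then $y^*$ lies on one of at most $n^d$ lines, each meeting $S$ at most twice. This accounts for at most $Cn^d$ patterns.

\item If $|T|=k$ with $1\le k<d$, then $(I\setminus T,\Lambda\setminus T)$ is a pattern on $S\cap H_T$ of the family $G\setminus T$ with the colours outside $G'$ erased. The set $S\cap H_T$ is a point or the boundary of a strictly convex body in $H_T$. This accounts for at most $Cn^kE_{d-k}(n)$ patterns.

\item If $T=\emptyset$, then $(I\cap G',\Lambda'(y^*))$ is a pattern of the family $G'$. It determines the flat $F$ on which the members of $\Lambda'(y^*)$ of equal colour agree. Near $y^*$ we have $S\cap F\subset Y$, so $y^*$ is a local minimizer of $\phi$ on $S\cap F$. Either $S\cap F$ has at most two points, or it bounds a strictly convex body of dimension at least two and $\phi$ has just one local minimizer on it. This accounts for at most $CE_d(d\lceil n/r\rceil)$ patterns.
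\end{itemize}
Consequently, for all $n$ and $r$,
\begin{equation}\label{rec}
E_d(n)\le Cr^d\Big[E_d(d\lceil n/r\rceil)+n^d+\sum_{k=1}^{d-1}n^kE_{d-k}(n)\Big].
\end{equation}

\emph{Step 3: solution.} Fix $n$, and put $\Gamma=\exp(\sqrt{\log n})$ and $r=\lceil2d\Gamma\rceil$. For $r\le\nu\le n$, the number $\nu'=d\lceil\nu/r\rceil$ satisfies $\nu'\le2d\nu/r\le\nu/\Gamma$. By \eqref{rec} and the induction hypothesis,
$$
E_d(\nu)/\nu^d\le C\,E_d(\nu')/(\nu')^d+C\Gamma^C .
$$
Starting from $\nu=n$, we reach $\nu<r$ in at most $\sqrt{\log n}+1$ steps. There the trivial bound $E_d(\nu)\le C\nu^{d+1}\nu^{d+3}\le C\Gamma^C$ applies. The accumulated factor $C^{\sqrt{\log n}+1}$ is also at most a fixed power of $\Gamma$. \hfill$\Box$
\bigskip

\textbf{Proof of Theorem 1(c).} On the space of affine functions $f$, consider the $6n$ functions
$$
G_1=\{f\mapsto\kappa\pm f(X_i)\},\qquad G_2=\{f\mapsto\kappa\pm f(X_i)\pm1\},
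$$
with all indices and all choices of signs. Take $\kappa>0$ smaller than every nonzero number $|f(X_i)|$ or $|f(X_i)\pm1|$ with $f$ a vertex of $P$. At a vertex $f$, no member vanishes, and $I(f)$ consists of the members with value at least $\kappa$.

Since $n$ is even, the two middle values among the $f(X_i)$ are $\pm\delta$, and the two middle values among the $|f(X_i)|$ are $1\pm\eta$, where
$$
\delta=\min_i|f(X_i)|,\qquad \eta=\min_i\big||f(X_i)|-1\big| .
$$
The members of $\Lambda(f)$ have the value $\kappa+\delta$ in $G_1$ and $\kappa+\eta$ in $G_2$.

We claim that $(f,\kappa+\delta,\kappa+\eta)$ is a vertex of $\Pi_{I(f)}$. Otherwise there is a line of functions $f'$ through $f$ along which the members of $\Lambda(f)$ keep common values $\kappa+\delta'$ and $\kappa+\eta'$. Near $f$ on this line, $f(X_i)=\pm\delta$ implies $f'(X_i)=\pm\delta'$, and $|f(X_i)|=1\pm\eta$ implies $|f'(X_i)|=1\pm\eta'$. This includes the degenerate cases $\delta=0$, $\eta=0$ and $\eta=1$: there $\Lambda(f)$ contains two members of one colour with constant sum, which forces $\delta'=0$, $\eta'=0$ and $\eta'=1$, respectively. So both medians are unchanged, and $K$ contains a segment centered at $f$. This contradiction proves the claim.

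Now perturb the constant terms to make the family generic. For each vertex $f$ of $P$, choose a linear functional maximized over $\Pi_{I(f)}$ only at the vertex just found. The perturbed polyhedron is nonempty and has the same recession cone. The functional therefore attains its maximum at a vertex $(\tilde f,z_1,z_2)$, which tends to the original vertex as the perturbation tends to zero.

For a small perturbation, the members positive at $\tilde f$ are still those indexed by $I(f)$. The inequalities tight at the new vertex are then exactly those of $\Lambda(\tilde f)$, so $\Lambda(\tilde f)$ determines $\tilde f$. Moreover, the points $\tilde f$ are distinct, and each is a vertex of their convex hull. For each of them take a ball that has it on its boundary and contains all the others. The intersection of these balls is a strictly convex body, and the points $\tilde f$ give distinct patterns on its boundary. Hence $2M(\X)\le E_p(6n)$, and Lemma 2 applies. \hfill$\Box$
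\bigskip

\textbf{Proof of Theorem 2.} Take the sample of Section \ref{Ex}. The constants in $O(\cdot)$ may now depend on $n,p,\beta$, but not on $\rho$, which is taken sufficiently small. Write
$$
J(u)=[m(u)-s(u),\,m(u)+s(u)]=[-L,U],\qquad\text{so that}\quad W(u)=\gamma_+U+\gamma_-L .
$$
We say that an interval misses an observation if it does not contain its projection.
\medskip

\emph{Step 1: Med and MAD of the sample.} The core contains more than half of the sample and lies in a ball independent of $\rho$ and $R$. So the intervals $J(u)$, $\|u\|=1$, are uniformly bounded. By compactness and the choice of the $v_k$, we can fix $R$ so large that $J(u)$ contains at most $p-1$ remote projections for every $u\ne0$, and none when $u=u_t$ with $\|t\|_\infty\le2$.

Since $J(u)$ contains at least $\lceil n/2\rceil$ projections, it misses at most $2q+p<2N$ core observations. It therefore contains the projections of all walls, of some upper site and of some lower site. This gives
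\begin{equation}\label{global}
U,L\ge\|u\|_\infty,\qquad W(u)\ge\beta\|u\|_\infty ,
\end{equation}
and in particular \eqref{A}. We also have the following two facts.
\begin{itemize}
\item[(i)] If $\|t\|_\infty\le2$, then $J(u_t)$ misses at most $2q+1$ core observations, and hence at most $q$ sites.
\item[(ii)] An interval centered at $m(u)$ that misses at most $2q$ core observations contains $\lfloor n/2\rfloor+1$ projections, and hence contains $J(u)$.
\end{itemize}

Let $a\in\{1,\dots,r-1\}^{p-1}$ and $\tau_a=(\tau_{a_1},\dots,\tau_{a_{p-1}})$. At $t=\tau_a$ the rising site with index $a_1$ has projection zero. Of the other rising and falling sites, $r$ have positive and $r$ have negative projection. All remaining projections are at least $1/2$ in absolute value, and their numbers of positive and negative signs differ by at most one. As the sites are doubled, fewer than $n/2$ projections lie on either side of this rising site. All rising and falling projections carry the same factor $\rho$, so
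\begin{equation}\label{med}
m(u_t)=\rho(t_1-\tau_{a_1})/\lambda_{a_1}
\end{equation}
on a neighbourhood of $\tau_a$ that does not depend on $\rho$.
\medskip

\emph{Step 2: a family of minimization problems.} Fix $a$ as above and an integer $i_*$ with $N/2<i_*<N$. Define
$$
\xi_1=2^{a_1+1}i_*/N,\qquad \xi_\ell=3\cdot2^{a_\ell-1}\ \ (\ell\ge2),\qquad
\Phi(t)=\frac{W(u_t)-\beta}{\rho^2}-\xi^\top t .
$$
By \eqref{global}, $\Phi$ grows at least linearly and attains its minimum. We shall show that every minimizer determines $(a,i_*)$.

Put $\tau_{r+1}=1$ and $c_\ell(b)=b-\xi_\ell\tau_b$ for $0\le b\le r+1$. Since $2^{a_\ell}<\xi_\ell<2^{a_\ell+1}$, the difference $c_\ell(b+1)-c_\ell(b)$ is negative for $b<a_\ell$ and positive for $b\ge a_\ell$. Thus $a_\ell$ is the only minimizer of $c_\ell$.

Write $|a|=\sum_\ell a_\ell$, $k=N+p+|a|$ and $\Phi_0=N+k-\xi^\top\tau_a$. When both $i$ and $k-i$ lie in $\{1,\dots,N\}$, which is the case for $i=i_*$, put
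$$
\mu_i=\frac{A_i-B_{k-i}}2=\theta i-\frac{N+k}{2\gamma_-}+O(\rho),\qquad \psi(i)=i^2-\xi_1\lambda_{a_1}\mu_i .
$$
Then $\mu_i<0$. Because $\xi_1\lambda_{a_1}\theta=2i_*$,
\begin{equation}\label{psi}
\psi(i)-\psi(i_*)=(i-i_*)^2+O(\rho).
\end{equation}

Consider $t^*=\tau_a+\rho\lambda_{a_1}\mu_{i_*}e_1$. By \eqref{med}, the median at $t^*$ is $\rho^2\mu_{i_*}$, which is the midpoint of $[-1-\rho^2B_{k-i_*},\,1+\rho^2A_{i_*}]$. This interval misses $2N-k$ upper and lower sites. It misses at most $|a|$ switch sites, since $t^*_\ell\le\tau_{a_\ell}$, and it misses nothing else in the core. As $2N-k+|a|=q$, it contains $J(u_{t^*})$ by (ii). Therefore
\begin{equation}\label{up}
\min\Phi\le\Phi(t^*)\le\Phi_0+\rho\psi(i_*).
\end{equation}

\emph{Step 3: location of the minimizers.} Let $t$ minimize $\Phi$. From \eqref{global} and \eqref{up} we obtain first $\|t\|_\infty\le1+O(\rho^2)$, and then $U,L=1+O(\rho^2)$.

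Let $i,j\ge1$ be the numbers of upper and lower sites in $J(u_t)$. Then
$$
U=1+\rho^2(A_i+\sigma_+),\qquad L=1+\rho^2(B_j+\sigma_-),\qquad \sigma_\pm\ge0 .
$$
Let $b_\ell$ be the number of indices $b\in\{0,\dots,r\}$ with $1+t_\ell-\tau_b>U$. Then
\begin{equation}\label{con}
t_\ell\le\tau_{b_\ell}+O(\rho^2),\qquad i+j\ge N+p+\sum_\ell b_\ell .
\end{equation}
The first inequality follows from $1+t_\ell-\tau_{b_\ell}\le U$ if $b_\ell\le r$, and from the bound on $\|t\|_\infty$ if $b_\ell=r+1$. The second follows from (i). Direct substitution gives
\begin{align}
\Phi(t)-\Phi_0={}&\Big(i+j-N-p-\sum_\ell b_\ell\Big)+\sum_\ell\big(c_\ell(b_\ell)-c_\ell(a_\ell)\big)\notag\\
&+\gamma_+\sigma_++\gamma_-\sigma_-+\sum_\ell\xi_\ell(\tau_{b_\ell}-t_\ell)+\rho i^2 .\label{id}
\end{align}
By \eqref{con}, each term $\xi_\ell(\tau_{b_\ell}-t_\ell)$ is at least $-O(\rho^2)$, and all other terms are nonnegative. By \eqref{up}, the total is at most $O(\rho)$. The terms in the first line take values in a finite set independent of $\rho$, so they vanish. Hence
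$$
b_\ell=a_\ell,\qquad i+j=k,\qquad \sigma_\pm=O(\rho),\qquad t=\tau_a+O(\rho).
$$
Now \eqref{med} applies. Comparing it with $m(u_t)=(U-L)/2=\rho^2(\mu_i+O(\rho))$ yields
\begin{equation}\label{loc}
t_1=\tau_{a_1}+\rho\lambda_{a_1}\mu_i+O(\rho^2).
\end{equation}
Inserting this into \eqref{id} gives $\Phi(t)\ge\Phi_0+\rho\psi(i)-O(\rho^2)$. By \eqref{psi} and \eqref{up}, we must have $i=i_*$.

Minimizers for different $a$ lie near different grid points. Those for the same $a$ and different $i_*$ are separated by \eqref{loc}. So, for small $\rho$, the compact sets of minimizers belonging to different pairs $(a,i_*)$ are disjoint.
\medskip

\emph{Step 4: facets.} Fix such a $\rho$, small enough that also $\rho^2\|\xi\|_1<1$ for all pairs. Moving each observation by at most $\varepsilon$ changes $m(u)$ by at most $\varepsilon\|u\|$ and $s(u)$ by at most $2\varepsilon\|u\|$. The functions $\Phi$ grow at least linearly, so for small $\varepsilon$ their sets of minimizers remain disjoint. Condition \eqref{A} and the inequality $W(u)\ge\|u\|_\infty$ also persist. Consider any sample in this open neighbourhood.

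The polytope $PR(\alpha,\X)$ contains the unit $\ell_1$-ball, so $(\rho^2\xi,0)$ is an interior point. The ray from this point in the direction $e_p$ leaves the polytope at a point $(\rho^2\xi,y)$, on a facet whose outer normal has positive last coordinate. Write this normal as $u_t$. The polytope is defined by finitely many of the inequalities \eqref{PR}, so the facet lies in the hyperplane $u_t^\top x=W(u_t)$. Thus
$$
W(u_t)-\rho^2\xi^\top t=y\le W(u_{t'})-\rho^2\xi^\top t'\quad\text{for all }t',
$$
which says that $t$ minimizes $\Phi$. Different pairs $(a,i_*)$ therefore give different $t$, and hence non-parallel facets. The number of pairs is
$$
(r-1)^{p-1}(pr-1)\ge(r-1)^p\ge\big(n/(40p^2)\big)^p ,
$$
as required. \hfill$\Box$
\bigskip

\textbf{Proof of Theorem 1(d).} Take a sample from Theorem 2, say with $\alpha=1/3$, and a sufficient set $\U$. The inequalities \eqref{PR} with $\pm u\in\U$ define $PR(\alpha,\X)$, so every facet is orthogonal to a member of $\U$. Non-parallel facets require different members. \hfill$\Box$

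\begin{thebibliography}{99}\small

\bibitem[Adiprasito(2018)]{Adi} Adiprasito, K. (2018). Combinatorial Lefschetz theorems beyond positivity. arXiv:1812.10454.

\bibitem[Donoho(1982)]{Don} Donoho, D.L. (1982). Breakdown properties of multivariate location estimators. Ph.D. qualifying paper, Harvard University.

\bibitem[Kalai(1991)]{Kal} Kalai, G. (1991). The diameter of graphs of convex polytopes and $f$-vector theory. In \emph{Applied Geometry and Discrete Mathematics}, DIMACS Series 4, 387--411.

\bibitem[Koltun and Wenk(2005)]{KW} Koltun, V., Wenk, C. (2005). Matching polyhedral terrains using overlays of envelopes. \emph{Algorithmica} 41, 159--183.

\bibitem[Liu(1992)]{Liu92} Liu, R.Y. (1992). Data depth and multivariate rank tests. In \emph{$L_1$-Statistical Analysis and Related Methods}, North-Holland, 279--294.

\bibitem[Liu(2017)]{Liu17} Liu, X. (2017). On similarity of the sample depth contours. arXiv:1710.03897.

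\bibitem[Liu, Mosler and Mozharovskyi(2019)]{LMM} Liu, X., Mosler, K., Mozharovskyi, P. (2019). Fast computation of Tukey trimmed regions and median in dimension $p>2$. \emph{J. Comput. Graph. Statist.} 28, 682--697.

\bibitem[Liu and Zuo(2014)]{LZ14} Liu, X., Zuo, Y. (2014). Computing projection depth and its associated estimators. \emph{Statist. Comput.} 24, 51--63.

\bibitem[Liu and Zuo(2015)]{LZ15} Liu, X., Zuo, Y. (2015). CompPD: a MATLAB package for computing projection depth. \emph{J. Statist. Software} 65, 1--21.

\bibitem[Liu, Zuo and Wang(2013)]{LZW} Liu, X., Zuo, Y., Wang, Z. (2013). Exactly computing bivariate projection depth contours and median. \emph{Comput. Statist. Data Anal.} 60, 1--11. Statements are quoted from arXiv:1112.6162.

\bibitem[McMullen(1993)]{McM} McMullen, P. (1993). On simple polytopes. \emph{Invent. Math.} 113, 419--444.

\bibitem[Megiddo(1984)]{Meg} Megiddo, N. (1984). Linear programming in linear time when the dimension is fixed. \emph{J. ACM} 31, 114--127.

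\bibitem[Pach and Sharir(1989)]{PS} Pach, J., Sharir, M. (1989). The upper envelope of piecewise linear functions and the boundary of a region enclosed by convex plates: combinatorial analysis. \emph{Discrete Comput. Geom.} 4, 291--309.

\bibitem[Stahel(1981)]{Sta} Stahel, W.A. (1981). Breakdown of covariance estimators. Research Report 31, Fachgruppe f\"ur Statistik, ETH Z\"urich.

\bibitem[Stanley(1980)]{Stan} Stanley, R.P. (1980). The number of faces of a simplicial convex polytope. \emph{Adv. Math.} 35, 236--238.

\bibitem[Szemer\'edi(1974)]{Sze} Szemer\'edi, E. (1974). On a problem of Davenport and Schinzel. \emph{Acta Arith.} 25, 213--224.

\bibitem[Tukey(1975)]{Tuk} Tukey, J.W. (1975). Mathematics and the picturing of data. In \emph{Proc. International Congress of Mathematicians}, vol. 2, 523--531.

\bibitem[Zuo(2003)]{Zuo03} Zuo, Y. (2003). Projection-based depth functions and associated medians. \emph{Ann. Statist.} 31, 1460--1490.

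\bibitem[Zuo and Lai(2011)]{ZL} Zuo, Y., Lai, S. (2011). Exact computation of bivariate projection depth and the Stahel--Donoho estimator. \emph{Comput. Statist. Data Anal.} 55, 1173--1179.

\bibitem[Zuo and Serfling(2000)]{ZS} Zuo, Y., Serfling, R. (2000). General notions of statistical depth function. \emph{Ann. Statist.} 28, 461--482.

\end{thebibliography}

\end{document}
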